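# Weak universal consistency of delta estimators: a characterization, and a sharp condition for strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for a delta estimator with arbitrary nonrandom $L_p$-valued kernels to converge in probability, in $L_p(\mu)$, for every density in $L_p(\mu)$. Here $1\le p<\infty$ and $\mu$ is σ-finite. For $p=1$, this property implies exponentially small error probabilities. For $p>1$, it implies complete convergence if the $L_p$ norms of the kernels are uniformly $O(n/\log n)$. No larger nondecreasing bound guarantees even almost sure convergence.

*Key words and phrases:* Density estimation, delta estimators, universal consistency, Lindeberg condition, complete convergence.

## 1. Introduction

Let $\mu$ be a nonzero σ-finite Borel measure on $\mathbb R^d$, let $1\le p<\infty$, and let $q$ be the conjugate exponent. Denote by $\mathcal D$ the probability densities with respect to $\mu$ that lie in $L_p=L_p(\mu)$. From independent observations $X_1,X_2,\dots$ with density $f\in\mathcal D$, one forms the *delta estimator*
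$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i).$$
The smoothing parameter is absorbed in the index $n$. We assume only that $K_n$ is nonrandom, real and jointly measurable, and that $K_n^z=K_n(\cdot,z)$ belongs to $L_p$ for each $z$. Put
$$\kappa_n(z)=\|K_n^z\|_p,\qquad M_n=\operatorname*{ess\,sup}_{z,\mu}\kappa_n(z).$$

**Definition 1.1.** The estimator is *weakly* (*strongly*) *universally consistent* if $\|\widehat f_n-f\|_p\to0$ in probability (almost surely) for every $f\in\mathcal D$. It is *completely universally consistent* if $\sum_nP(\|\widehat f_n-f\|_p>\varepsilon)<\infty$ for all $f\in\mathcal D$ and $\varepsilon>0$.

These estimators go back to Whittle (1958) and Walter and Blum (1979). Exact conditions for consistency are known for special families. In $L_1$, Abou-Jaoude (1976) found them for histograms. Devroye (1983) found them for kernel estimators, and proved that weak and complete convergence then coincide. Bleuez and Bosq (1976) gave necessary and sufficient conditions under structural hypotheses on the kernels. Chacón and Rodríguez-Casal (2005) proved universal $L_1$ consistency of wavelet estimators.

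The closest work on general kernels is Vidal-Sanz and Delgado (2004), henceforth VD; Vidal-Sanz (2005) treats pointwise convergence. The conditions in VD are sufficient ones. They control the bias by assuming that the operators with kernels $|K_n|$ are uniformly bounded. They control the variation by a moment condition if $1<p\le2$, and by an integrable maximal function if $p=1$. They pass from weak to strong convergence when $\sum_n\exp(-n/M_n^2)<\infty$, which forces $M_n=o(\sqrt n)$.

For a fixed sampling law, weak laws of large numbers in Banach spaces were studied by Giné and Zinn (1983). Tail bounds for $L_p$ norms of sums of random functions are due to Pinelis (1990) and Goldenshluger and Lepski (2011). In nearest neighbor regression, Györfi et al. (2026) show that a dual norm bound is necessary and sufficient for the noise term to vanish over a moment class. A bound of that kind also appears below.

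The purpose of this paper is to replace the sufficient conditions of VD by exact ones. Theorem 3.1 characterizes weak universal consistency for all $p$ and all kernels, by deterministic conditions on $K_n$. To our knowledge, no such characterization was available. Theorem 3.2 shows that in $L_1$ the three notions of Definition 1.1 always coincide. For $p>1$, Theorems 3.3 and 3.4 show that they coincide if $M_n=O(n/\log n)$, and that this order is sharp.

Section 2 deals with the bias, and Section 3 with the variation term and strong convergence. Section 4 contains some remarks, and Section 5 the proofs.

## 2. Universal asymptotic unbiasedness

Let $V=L_1\cap L_p$, with norm $\|f\|_V=\max(\|f\|_1,\|f\|_p)$, and let $U=\{f\ge0:\|f\|_V\le1\}$. For measurable $\varphi\ge0$, put
$$\|\varphi\|_*=\sup_{f\in U}\int\varphi f\,d\mu .$$
This equals $\|\varphi\|_\infty$ if $p=1$, and is equivalent to $\|\varphi\|_q$ if $\mu$ is finite.

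Convergence in probability does not see very rare observations, so the kernel has to be truncated. Define
$$B_n=\{z:\kappa_n(z)>n\},\qquad \bar K_n(x,z)=K_n(x,z)1_{B_n^c}(z),\qquad \alpha_nf=\int\bar K_n^z\,f(z)\,\mu(dz).$$
Let $\bar f_n$ be the delta estimator with kernel $\bar K_n$, so that $E\bar f_n=\alpha_nf$. Consider the following conditions.

**C.1.** If $p>1$, $\mu(B_n)=O(n^{-q})$. If $p=1$, $\mu(B_n)=0$ for all large $n$.

**C.2.** $\|\alpha_nf-f\|_p\to0$ for every $f\in V$.

By the Banach–Steinhaus theorem, C.2 amounts to uniform boundedness of $\alpha_n:V\to L_p$ together with convergence on a dense subset of $V$.

**Theorem 2.1.** *The estimator is weakly universally consistent if and only if C.1 and C.2 hold and $E\|\bar f_n-\alpha_nf\|_p^p\to0$ for every $f\in\mathcal D$.*

In $L_1$ the truncation disappears.

**Proposition 2.1.** *Let $p=1$. Then C.1 and C.2 hold if and only if $\limsup_nM_n<\infty$ and $\int K_n^zf(z)\mu(dz)\to f$ in $L_1$ for all $f$ in a dense subset of $L_1$.*

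*Example 1.* For $p>1$ the truncation is needed. On $[0,1]$ with Lebesgue measure, the histogram with $\lceil\sqrt n\rceil$ equal cells is weakly universally consistent (Example 2). Replace $K_n^z$ by the constant $e^n$ when $z<n^{-q}$. By Hölder's inequality, the estimator changes with probability at most $\|f1_{[0,n^{-q}]}\|_p\to0$, so it remains weakly universally consistent. Yet $\|E\widehat f_n\|_p\to\infty$ for the uniform density.

## 3. Universal convergence of the variation term

Fix any strictly positive $g\in\mathcal D$. Call a sequence of measurable functions $\varphi_n\ge0$ *negligible* if
$$\int\varphi_ng\,d\mu\to0\qquad\text{and}\qquad\limsup_n\|\varphi_n\|_*<\infty .$$
By Lemma 5.1, this does not depend on the choice of $g$. For $w\ge0$ in $L_p$, define
$$\Lambda_n^w(z)=n^{1-p}\int\bar K_n(x,z)^2\,\bigl\{nw(x)+|\bar K_n(x,z)|\bigr\}^{p-2}\,\mu(dx),$$
where the integrand is zero if $\bar K_n(x,z)=0$. Call $w$ a *weight* if $\|w\|_p\le1$.

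**C.3.** The sequence $\{\Lambda_n^{w_n}\}$ is negligible for *some* sequence of weights $w_n$ if $p\le2$, and for *every* sequence of weights if $p\ge2$.

For $p=2$ the weights play no role, and the two requirements agree. The main result is the following.

**Theorem 3.1.** *Let $1\le p<\infty$. The estimator is weakly universally consistent if and only if C.1, C.2 and C.3 hold.*

For $p<2$, the point is that one sequence of weights serves for all densities. We obtain it by a minimax argument, in the spirit of the change of density theorems of Maurey (1974).

### 3.1 Convergence in $L_p(\mu)$, $1<p<\infty$

The zero weight gives
$$R_n=\Lambda_n^0=n^{1-p}\kappa_n^p1_{B_n^c}.$$
In many cases no other weight is needed.

**Corollary 3.1.** *Let $p>1$. Suppose that $p=2$, or that the operators with kernels $|\bar K_n|$ are uniformly bounded from $V$ to $L_p$. Then C.3 holds if and only if $\{R_n\}$ is negligible.*

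For nonnegative kernels, the boundedness hypothesis follows from C.2. Negligibility of $R_n$ is the truncated form of the moment condition $E\kappa_n(X_1)^p=o(n^{p-1})$ of VD. Under their boundedness assumption, that form is therefore necessary as well as sufficient, also when $p>2$.

**Corollary 3.2.** *Let $1\le p<\infty$. Then $E\|\widehat f_n-f\|_p^p\to0$ for every $f\in\mathcal D$ if and only if C.1–C.3 hold and $\limsup_n\|n^{1-p}\kappa_n^p1_{B_n}\|_*<\infty$.*

*Example 2. Histograms.* Let $A_n(z)$ be the cell containing $z$ in a partition into sets of finite positive measure. Then $\kappa_n(z)=\mu(A_n(z))^{-1/q}$, and $R_n(z)=\{n\mu(A_n(z))\}^{1-p}$ outside $B_n$. For $r_n$ equal intervals of $[0,1]$, C.1–C.3 reduce to $r_n\to\infty$ and $r_n=o(n)$.

*Example 3. Oscillating kernels.* The weights cannot be dropped for any $p\ne2$. Let $H_n$ be the $\pm1$-valued step function on $[0,1]^2$ given by a Hadamard matrix of order $2^n$. Its integral operator has norm $2^{-n/2}$ on $L_2$ and norm at most one on $L_1$ and $L_\infty$. By interpolation, its norm on $L_p$ is exponentially small.

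Add $n^\gamma H_n$ to the kernel of the histogram with $\lceil\sqrt n\rceil$ equal cells, where $\gamma$ lies strictly between $1/2$ and $1/q$. Then C.1 and C.2 hold, and $R_n\sim n^{p(\gamma-1/q)}$ uniformly. The quantity $\Phi_n(f)^{1/p}$ of Lemma 5.2 equals $n^{\gamma-1/2}+o(1)$. So for $p<2$ the estimator is weakly universally consistent although $R_n\to\infty$. For $p>2$ it is not, although $R_n\to0$ uniformly.

### 3.2 Convergence in $L_1(\mu)$

When $p=1$ the weights can be given explicitly, and C.3 becomes a Lindeberg condition. Put $a_n(x)=\int|K_n(x,z)|g(z)\mu(dz)$ and
$$\mathcal L_n(\varepsilon)=\iint|K_n(x,z)|\,1\{|K_n(x,z)|>\varepsilon n\,a_n(x)\}\,g(z)\,\mu(dz)\mu(dx).$$

**Theorem 3.2.** *Let $p=1$ and $M=\limsup_nM_n$. The following assertions are equivalent.*

(i) *The estimator is weakly universally consistent.*

(ii) *$M<\infty$; $\int K_n^zf(z)\mu(dz)\to f$ in $L_1$ for all $f$ in a dense subset of $L_1$; and $\mathcal L_n(\varepsilon)\to0$ for every $\varepsilon>0$.*

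(iii) *$0<M<\infty$ and, for all $f\in\mathcal D$ and $\varepsilon>0$,*
$$\limsup_n\frac1n\log P(\|\widehat f_n-f\|_1>\varepsilon)\le-\frac{\varepsilon^2}{2M^2}.$$

*If $K_n\ge0$, then $a_n(x)$ may be replaced by $1$ in the definition of $\mathcal L_n$.*

No maximal function is involved. This matters because the Hardy–Littlewood operator is unbounded on $L_1$.

*Example 4.* Let $\mu$ be Lebesgue measure and $K_n(x,z)=h_n^{-d}W((x-z)/h_n)$, where $W$ is a density. The Lindeberg condition reads $\int W1\{W>\varepsilon nh_n^d\}\to0$ for all $\varepsilon>0$. This is Devroye's condition $nh_n^d\to\infty$. For histograms, the condition says that $n\mu(A_n(z))\to\infty$ in measure on every set of finite measure.

### 3.3 Strong convergence

**Theorem 3.3.** *Let $p>1$, and let the estimator be weakly universally consistent. Suppose that $b_n\to\infty$ and that $M_n\le b_n\le n$ for large $n$. Then, for all $f\in\mathcal D$ and $\varepsilon>0$,*
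$$\frac{b_n}{n}\log P(\|\widehat f_n-f\|_p>\varepsilon)\to-\infty .$$
*In particular, if $M_n=O(n/\log n)$, the estimator is completely, and hence strongly, universally consistent.*

Theorem 3.3 of VD concerns one density at a time. The gain from $o(\sqrt n)$ to $O(n/\log n)$ comes from universality, which controls the variance of every linear functional of the estimator. Nothing more can be gained.

**Theorem 3.4.** *Let $p>1$, and let $\mu$ be Lebesgue measure on $[0,1]$. Let $b_n>0$ be nondecreasing, with $\limsup_nb_n(\log n)/n=\infty$. There is a histogram estimator, whose cells are finite unions of intervals, such that:*

(i) *$M_n\le b_n$ for large $n$;*

(ii) *$E\|\widehat f_n-f\|_p^p\to0$ for every $f\in\mathcal D$;*

(iii) *$\limsup_n\|\widehat f_n-f\|_p=\infty$ almost surely for some $f\in\mathcal D$.*

For translation invariant kernels on $\mathbb R^d$ or on a torus, the bound on $M_n$ is automatic.

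**Corollary 3.3.** *Let $p>1$ and $r=\max(2,p)$, and suppose that each $\kappa_n$ is constant. If the estimator is weakly universally consistent, then for all $f\in\mathcal D$ and $\varepsilon>0$ we have $P(\|\widehat f_n-f\|_p>\varepsilon)\le\exp(-n^{1/r})$ for large $n$.*

Weak and complete universal consistency differ for a classical series estimator. Let $P_l$ be the Legendre polynomials, and put
$$K_n(x,z)=\sum_{l=0}^{m_n-1}(l+\tfrac12)P_l(x)P_l(z).\tag{3.1}$$

**Proposition 3.1.** *Let $p=2$, let $\mu$ be Lebesgue measure on $[-1,1]$, and let $K_n$ be given by (3.1).*

(i) *The estimator is weakly universally consistent if and only if $m_n\to\infty$ and $m_n=O(n/\sqrt{\log n})$.*

(ii) *If $m_n$ is nondecreasing, the estimator is completely universally consistent if and only if $m_n\to\infty$ and $m_n=O(n/\log n)$.*

## 4. Final remarks

The conditions above are exact for convergence in probability and in $p$-th mean, for every $p$. They are exact for strong and complete convergence when $p=1$, when $M_n=O(n/\log n)$, and when the $\kappa_n$ are constant.

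In the remaining cases we do not give a criterion for strong universal consistency of an individual sequence of kernels. Theorem 3.4 shows only that no weaker nondecreasing bound on $M_n$ is sufficient. Data-dependent kernels are not covered.

## 5. Proofs

We write $X=X_1$ and $P_f(A)=\int_Af\,d\mu$. The notation $\asymp$ means equality up to factors depending only on $p$. The following published results are used.

**(a)** Let $Y_1,\dots,Y_n$ be independent symmetric elements of a separable Banach space, with sum $S$. The inequalities of Lévy and Hoffmann-Jørgensen (Ledoux and Talagrand (1991), Props. 2.3 and 6.8) state that
$$P(\max_i\|Y_i\|>t)\le2P(\|S\|>t),\qquad E\|S\|^p\le2\cdot3^pE\max_i\|Y_i\|^p+2(3t_0)^p,$$
where $t_0=\inf\{t>0:P(\|S\|>t)\le(8\cdot3^p)^{-1}\}$.

**(b)** (Rosenthal (1970).) For independent $\xi_i\ge0$ and $s\ge1$, $E(\sum\xi_i)^s$ equals $(\sum E\xi_i)^s+\sum E\xi_i^s$ up to factors depending only on $s$.

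**(c)** (Fan (1953).) Let $W$ be a compact convex subset of a Hausdorff topological vector space, and let $U$ be convex. Let $F:W\times U\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave in its second. Then $\min_W\sup_UF=\sup_U\min_WF$.

**(d)** (Bousquet (2002).) Let $Z=\sup_h\sum_{i\le n}h(X_i)$ over a countable class of centered functions with $|h|\le b$ and $Eh(X)^2\le\sigma^2$. If $v=n\sigma^2+2bEZ$, then
$$P(Z\ge EZ+t)\le\exp\Bigl\{-\frac t{2b}\log\Bigl(1+\frac{bt}v\Bigr)\Bigr\}.$$
This is his Bennett-type bound combined with $(1+s)\log(1+s)-s\ge\frac s2\log(1+s)$.

### 5.1 Proofs of Section 2

**Lemma 5.1.** (i) *Let $J_n$ be nondecreasing maps from $\{f\in V:f\ge0\}$ to $[0,\infty]$, with $J_n(cf)\ge cJ_n(f)$ for $0<c\le1$. If $J_n(f)\to0$ for every $f\in\mathcal D$, then $\limsup_n\sup_UJ_n<\infty$.*

(ii) *A sequence $\{\varphi_n\}$ is negligible if and only if $\int\varphi_nf\,d\mu\to0$ for every $f\in\mathcal D$.*

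*Proof.* If (i) fails, there are $n_k\to\infty$ and $f_k\in U$ with $J_{n_k}(f_k)>4^k$. Adding a nonnegative multiple of $g$ to $\sum_{k\ge1}2^{-k}f_k$ gives some $f\in\mathcal D$. Then $J_{n_k}(f)\ge2^k$, a contradiction.

The "if" part of (ii) follows from (i). For the converse, use
$$\int\varphi_nf\,d\mu\le c\int\varphi_ng\,d\mu+\|\varphi_n\|_*\,\|(f-cg)_+\|_V,$$
and let $n\to\infty$ and then $c\to\infty$. ∎

**Proof of Theorem 2.1.** Under C.1, $P(\widehat f_n\ne\bar f_n)\le nP_f(B_n)\to0$. This is trivial if $p=1$. If $p>1$, it follows from $nP_f(B_n)\le n\mu(B_n)^{1/q}\|f1_{B_n}\|_p$. Hence the conditions are sufficient.

Conversely, assume weak universal consistency. Fix $f\in\mathcal D$ and $\varepsilon>0$, and let primes refer to an independent copy of the sample. Since $\|\widehat f_n-\widehat f_n'\|_p\to0$ in probability, Lévy's inequality gives
$$nP(\|K_n^X-K_n^{X'}\|_p>\varepsilon n)\to0 .$$
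By Fubini's theorem, there are nonrandom $c_n\in L_p$ with $nP(\|K_n^X-c_n\|_p>\varepsilon n)\to0$. So, with probability tending to one, both $\|\widehat f_n-c_n\|_p\le\varepsilon n$ and $\|\widehat f_n\|_p\le\|f\|_p+1$. Therefore $\|c_n\|_p\le2\varepsilon n$ for large $n$, and
$$nP(\kappa_n(X)>3\varepsilon n)\to0\qquad\text{for every }\varepsilon>0.\tag{5.1}$$

In particular, $nP_f(B_n)\to0$ for all $f\in\mathcal D$. Lemma 5.1 then gives $\|1_{B_n}\|_*=O(1/n)$. If $A\subset B_n$ and $0<\mu(A)<\infty$, testing against $1_A/\|1_A\|_V$ shows that $\|1_{B_n}\|_*\ge\min\{1,\mu(A)^{1/q}\}$. This proves C.1, and hence $\bar f_n\to f$ in probability.

Now apply the Hoffmann-Jørgensen inequality to $Y_i=(\bar K_n^{X_i}-\bar K_n^{X_i'})/n$. Here $t_0\to0$. Moreover, $\max_i\|Y_i\|_p$ is at most $2$, and it tends to zero in probability by (5.1). Thus $E\|\bar f_n-\bar f_n'\|_p^p\to0$. Jensen's inequality gives $E\|\bar f_n-\alpha_nf\|_p^p\to0$. It follows that $\alpha_nf\to f$ for all $f\in\mathcal D$, and C.2 holds by linearity. ∎

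**Proof of Proposition 2.1.** The operator norm of $\alpha_n$ on $L_1$ is $\operatorname{ess\,sup}\kappa_n1_{B_n^c}$. The upper bound is immediate.

For the lower bound, take a countable set of functions $u$ in the unit ball of $L_\infty$ that norms $L_1$. Duality gives $|\int u\bar K_n^z\,d\mu|\le\|\alpha_n\|$ for almost every $z$, simultaneously for all these $u$. Now take the supremum over $u$.

The proposition follows from this identity and the Banach–Steinhaus theorem. ∎

### 5.2 Proofs of Section 3

**Lemma 5.2.** *Assume C.2, and for $f\in\mathcal D$ put*
$$\Phi_n(f)=\int E\Bigl\{\frac1{n^2}\sum_{i=1}^n\bar K_n(x,X_i)^2\Bigr\}^{p/2}\mu(dx).$$
*Then $E\|\bar f_n-\alpha_nf\|_p^p\to0$ if and only if $\Phi_n(f)\to0$.*

*Proof.* Let $\epsilon_i$ be random signs, independent of each other and of the sample. By symmetrization,
$$E\|\bar f_n-\alpha_nf\|_p^p\asymp E\Bigl\|n^{-1}\sum\epsilon_i(\bar K_n^{X_i}-\alpha_nf)\Bigr\|_p^p .$$
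By Khintchine's inequality, $E\|n^{-1}\sum\epsilon_i\bar K_n^{X_i}\|_p^p\asymp\Phi_n(f)$ and $E\|n^{-1}\sum\epsilon_i\alpha_nf\|_p^p=O(n^{-p/2})$. Minkowski's inequality completes the proof. ∎

The next lemma is a convex form of known moment estimates in terms of Orlicz norms; compare Latała (1997).

**Lemma 5.3.** *Let $1\le p\le2$ and $\Psi(t,y)=y^2(t+|y|)^{p-2}$, with $\Psi(t,0)=0$. Let $Y_1,\dots,Y_n$ be i.i.d. real variables with $m=E(\sum Y_i^2)^{p/2}<\infty$. Then*
$$m\le t^p+2nE\Psi(t,Y_1)\quad\text{for all }t\ge0,\qquad\text{and}\qquad nE\Psi(m^{1/p},Y_1)\le m .$$

*Proof.* For $t=0$, the first bound is the subadditivity of $a\mapsto a^{p/2}$. For $t>0$, subadditivity and the inequality $a^{p/2}\le t^p+t^{p-2}a$ give
$$\Bigl(\sum Y_i^2\Bigr)^{p/2}\le t^p+\sum_{|Y_i|\le t}t^{p-2}Y_i^2+\sum_{|Y_i|>t}|Y_i|^p\le t^p+2\sum\Psi(t,Y_i).$$

For the second bound, let $T=(\sum_{i\ge2}Y_i^2)^{1/2}$. This variable is independent of $Y_1$, and $ET\le m^{1/p}$. By exchangeability,
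$$m=nE\bigl[Y_1^2(Y_1^2+T^2)^{p/2-1}\bigr]\ge nE\Psi(T,Y_1).$$
Since $\Psi$ is convex and nonincreasing in $t$, Jensen's inequality gives $E\Psi(T,Y_1)\ge E\Psi(m^{1/p},Y_1)$. ∎

**Proof of Theorem 3.1.** By Theorem 2.1 and Lemma 5.2, we may assume C.1 and C.2. It remains to show that C.3 holds if and only if $\Phi_n(f)\to0$ for all $f\in\mathcal D$.

*Part I: $p\ge2$.* Put $Q_nf(x)=n^{-1}\int\bar K_n(x,z)^2f(z)\mu(dz)$. By (b),
$$\Phi_n(f)\asymp\|Q_nf\|_{p/2}^{p/2}+\int R_nf\,d\mu .$$
Also $(a+b)^{p-2}\asymp a^{p-2}+b^{p-2}$. Taking suprema over weights and using duality,
$$\sup_w\int\Lambda_n^wf\,d\mu\asymp\sup_w\int w^{p-2}Q_nf\,d\mu+\int R_nf\,d\mu=\|Q_nf\|_{p/2}+\int R_nf\,d\mu .$$
So $\Phi_n(f)\to0$ if and only if $\int\Lambda_n^{w_n}f\,d\mu\to0$ for every sequence of weights. Apply Lemma 5.1(ii).

*Part II: $p\le2$.* Now $\Lambda_n^w$ is convex and nonincreasing in $w$, it is at most $R_n\le n$, and
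$$\Lambda_n^{\eta w}\le\eta^{p-2}\Lambda_n^w,\qquad0<\eta\le1.\tag{5.2}$$
For $f\ge0$ in $V$, define
$$F_n(w,f)=\|w\|_p^p+\int\Lambda_n^wf\,d\mu,\qquad J_n(f)=\inf_{w\ge0,\ w\in L_p}F_n(w,f).$$
Apply Lemma 5.3 to $Y_i=\bar K_n(x,X_i)/n$ and integrate in $x$. Use $t=w(x)$ in its first bound, and choose $w(x)=m(x)^{1/p}$ in its second. This gives
$$\tfrac12\Phi_n(f)\le J_n(f)\le2\Phi_n(f),\qquad f\in\mathcal D.\tag{5.3}$$

If C.3 holds, then $J_n(f)\le\eta^p+\eta^{p-2}\int\Lambda_n^{w_n}f\,d\mu$ by (5.2). Lemma 5.1(ii) gives $\limsup_nJ_n(f)\le\eta^p$ for every $\eta$. Hence $\Phi_n(f)\to0$.

Conversely, suppose that $\Phi_n(f)\to0$ for all $f\in\mathcal D$. By (5.3), there are $v_n\ge0$ with $F_n(v_n,g)\to0$. We claim that there are also $v_n'\ge0$ such that
$$\limsup_n\bigl(\|v_n'\|_p+\|\Lambda_n^{v_n'}\|_*\bigr)<\infty.\tag{5.4}$$

If $p=1$, take $v_n'=0$. Then $\|\Lambda_n^0\|_*\le M_n$, and Proposition 2.1 applies.

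If $p>1$, note that $J_n$ satisfies the hypotheses of Lemma 5.1(i). So there is $C$ with $\sup_UJ_n<C$ for large $n$. The set $W=\{w\ge0:\|w\|_p^p\le C\}$ is convex and weakly compact. For each $f\in U$, it contains a point $w$ with $F_n(w,f)<C$.

The function $F_n$ is affine in $f$ and convex in $w$. By Fatou's lemma it is lower semicontinuous in $w$ for the norm topology, and by convexity also for the weak topology. By (c), some $v_n'\in W$ satisfies $\sup_{f\in U}F_n(v_n',f)\le C$. This proves (5.4).

Finally, choose $\eta\in(0,1]$ so small that $w_n=\eta(v_n+v_n')$ is a weight for all large $n$. By monotonicity and (5.2),
$$\Lambda_n^{w_n}\le\eta^{p-2}\min(\Lambda_n^{v_n},\Lambda_n^{v_n'}).$$
Hence $\{\Lambda_n^{w_n}\}$ is negligible. ∎

**Proof of Corollary 3.1.** For $p=2$, $\Lambda_n^w=R_n$. Otherwise, let $C$ bound the operators with kernels $|\bar K_n|$. Fix a weight $w$ and $0<\eta<1$, and put $\theta=\min(1,p-1)$.

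On the set where $|\bar K_n(x,z)|\le\eta nw(x)$, the integrands defining $\Lambda_n^w$ and $R_n$ are both at most $2^p\eta^\theta w^{p-1}|\bar K_n|$. By Hölder's inequality, this set contributes at most $2^pC\eta^\theta\|f\|_V$ to each of $\int\Lambda_n^wf\,d\mu$ and $\int R_nf\,d\mu$. On its complement, the two integrands differ by a factor of at most $(1+1/\eta)^{|p-2|}$.

Thus, for any sequence of weights, $\int\Lambda_n^{w_n}f\,d\mu\to0$ if and only if $\int R_nf\,d\mu\to0$. Apply Lemma 5.1(ii). ∎

**Proof of Corollary 3.2.** We may assume C.1–C.3, so that $E\|\bar f_n-f\|_p^p\to0$. Put $\varphi_n=n^{1-p}\kappa_n^p1_{B_n}$ and $\xi_i=\kappa_n(X_i)1_{B_n}(X_i)/n$. Then
$$nE\xi_1\le nE\xi_1^p=\int\varphi_nf\,d\mu\le\|\varphi_n\|_*\|f1_{B_n}\|_V .$$
If $\limsup_n\|\varphi_n\|_*<\infty$, the right side tends to zero. Then (b) gives $E\|\widehat f_n-\bar f_n\|_p^p\le E(\sum\xi_i)^p\to0$.

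Conversely, restrict the expectation to the event that exactly one observation lies in $B_n$. This gives
$$E\|\widehat f_n-\bar f_n\|_p^p\ge\{1-P_f(B_n)\}^{n-1}\int\varphi_nf\,d\mu .$$
The first factor tends to one, so Lemma 5.1(ii) applies. ∎

**Proof of Theorem 3.2.** Both (i) and (ii) imply the conditions of Proposition 2.1, which we now assume. For large $n$, $B_n$ is null, $\|a_n\|_1\le M+1$, and $\|\Lambda_n^w\|_*\le M+1$ for all $w$. So C.3 says that, for some weights $w_n$,
$$G_n=\iint\frac{K_n(x,z)^2}{nw_n(x)+|K_n(x,z)|}\,g(z)\,\mu(dz)\mu(dx)\to0 .$$

The choice $w_n=a_n/(M+1)$ gives $G_n\le\mathcal L_n(\varepsilon)+\varepsilon(M+1)^2$. Thus (ii) implies (i).

Conversely, take any weights and any $\eta>0$. The points $x$ with $a_n(x)\le\eta w_n(x)$ contribute at most $\eta$ to $\mathcal L_n(\varepsilon)$. At the other points, $|K_n|>\varepsilon na_n$ implies $nw_n<|K_n|/(\varepsilon\eta)$. Hence
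$$\mathcal L_n(\varepsilon)\le\eta+\{1+1/(\varepsilon\eta)\}G_n,$$
and (i) implies (ii).

Under (i), $M\ge1$ by C.2, and $E\|\widehat f_n-f\|_1\to0$ by Theorem 2.1. Outside a null set, changing one observation changes $\|\widehat f_n-f\|_1$ by at most $2M_n/n$. As in Devroye (1991), McDiarmid's (1989) inequality gives
$$P\bigl(\|\widehat f_n-f\|_1>E\|\widehat f_n-f\|_1+t\bigr)\le\exp\{-nt^2/(2M_n^2)\}.$$
This proves (iii), which in turn implies (i).

Finally, let $K_n\ge0$. Then $a_n=\alpha_ng\to g$ in $L_1$. Consequently,
$$\rho_n(\eta)=\int a_n1\{a_n\notin[\eta,1/\eta]\}\,d\mu\qquad\text{satisfies}\qquad\lim_{\eta\to0}\limsup_n\rho_n(\eta)=0 .$$
Let $\mathcal L_n'$ be defined with $1$ in place of $a_n$. Then $\mathcal L_n(\varepsilon)\le\rho_n(\eta)+\mathcal L_n'(\varepsilon\eta)$, and the same holds with $\mathcal L_n$ and $\mathcal L_n'$ interchanged. ∎

**Proof of Theorem 3.3.** For large $n$, $B_n$ is null. By C.2, the operators $\alpha_n:V\to L_p$ are bounded by a constant $C$. Fix $f\in\mathcal D$. For $\|u\|_q\le1$, let $h_u(z)=\int uK_n^z\,d\mu$, so that $|h_u|\le b_n$ almost everywhere. For every Borel set $A$,
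$$\int_A|h_u|f\,d\mu=\int u\,\alpha_n(f1_A\operatorname{sgn}h_u)\,d\mu\le C\|f1_A\|_V.\tag{5.5}$$
In particular, $P_f(|h_u|>T)\le C\|f\|_V/T$ for $T>0$. Put
$$\omega(T)=\sup\{\|f1_A\|_V:P_f(A)\le C\|f\|_V/T\}.$$
The finite measure $f^pd\mu$ is absolutely continuous with respect to $P_f$, so $\omega(T)\to0$ as $T\to\infty$. Splitting at $|h_u|=T$ and using (5.5) twice,
$$\sigma_n^2:=\sup_u\int h_u^2f\,d\mu\le CT\|f\|_V+Cb_n\omega(T).$$
Since $b_n\to\infty$, it follows that $\sigma_n^2=o(b_n)$.

We now use (d), as Goldenshluger and Lepski (2011) do, but keep its logarithmic factor. Apply it with $b=2b_n$ to the functions $h_u-Eh_u(X)$, where $u$ runs through a countable dense subset of the unit ball of $L_q$. Then $Z=n\|\widehat f_n-\alpha_nf\|_p$. Theorem 2.1 gives $EZ=o(n)$, and so
$$v_n=n\sigma_n^2+4b_nEZ=o(nb_n).$$
For large $n$, C.2 and (d) yield
$$P(\|\widehat f_n-f\|_p>\varepsilon)\le P(Z\ge EZ+n\varepsilon/2)\le\exp\Bigl\{-\frac{n\varepsilon}{8b_n}\log\Bigl(1+\frac{\varepsilon nb_n}{v_n}\Bigr)\Bigr\}.$$
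(If $v_n=0$, the probability is zero.) The logarithm tends to infinity, which proves the first assertion. If $b_n$ is a constant multiple of $n/\log n$, the bound decays faster than every power of $n$. ∎

**Proof of Theorem 3.4.** *Construction.* Put $\ell_k=\lceil2^{kq}\rceil$. Choose integers $N_k\ge2N_{k-1}$ such that the numbers
$$j_k=\Bigl\lfloor\frac{\log N_k}{\log(e\ell_k)}\Bigr\rfloor,\qquad\delta_k=\Bigl(\frac{j_k}{kN_k}\Bigr)^q$$
satisfy
$$j_k\ge k^2,\qquad kN_k/j_k\le b_{N_k},\qquad\ell_k\delta_k\le2^{-k-1},\qquad2j_k/N_k\le2^{-k-1}.$$
For fixed $k$, all four requirements hold far enough along a subsequence on which $b_N(\log N)/N\to\infty$.

Take disjoint intervals $I_k\subset[0,1/2]$ of length $\ell_k\delta_k$. Split $I_k$ into $\ell_kj_k$ equal pieces. A union of $j_k$ pieces has measure $\delta_k$, and the number of such unions is
$$\binom{\ell_kj_k}{j_k}\le(e\ell_k)^{j_k}\le N_k .$$
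List all of them, with repetitions if necessary, as $A_n$ for $N_k\le n<2N_k$. For the other $n$, put $A_n=\emptyset$.

Since $\mu(A_n)\to0$ and $b_n\to\infty$, there are integers $r_n\to\infty$ with $r_n\le\sqrt n$, $2r_n\mu(A_n)\le1$ and, for large $n$, $2r_n\le b_n^q$. The cells of the $n$-th partition are $A_n$, if it is nonempty, and the sets $I\setminus A_n$, where $I$ runs through $r_n$ equal intervals partitioning $[0,1]$. Each set $I\setminus A_n$ has measure at least $1/(2r_n)$.

*Assertions (i) and (ii).* On $A_n$ we have $\kappa_n=kN_k/j_k\le\min(b_n,n/k)$. Elsewhere, $\kappa_n\le(2r_n)^{1/q}$. So (i) holds, and $B_n$ is empty for large $n$.

For such $n$, $\alpha_n$ is a contraction on $L_p$. If $f$ is continuous, with modulus of continuity $\omega_f$, then
$$\|\alpha_nf-f\|_p\le\omega_f(1/r_n)+2\|f\|_\infty\mu(A_n)^{1/p}\to0 .$$
This gives C.2. Moreover, $R_n\le(2r_n/n)^{p-1}$ outside $A_n$. For $N_k\le n<2N_k$,
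$$\|R_n1_{A_n}\|_q=\{kN_k/(j_kn)\}^{p-1}\le k^{1-p}.$$
Thus $\|R_n\|_q\to0$, and (ii) follows from Corollaries 3.1 and 3.2.

*Assertion (iii).* Let $f$ be constant on each $I_k$, with $P_f(I_k)=2j_k/N_k$, and spread the remaining mass uniformly over $(1/2,1]$. Then $\|f1_{I_k}\|_p=2k\ell_k^{-1/q}\le k2^{1-k}$, so $f\in\mathcal D$.

Let $E_k$ be the event that at least $j_k$ of $X_1,\dots,X_{N_k}$ fall in $I_k$. By Chebyshev's inequality, $P(E_k)\ge1-2/k^2$. So almost surely $E_k$ occurs for all large $k$.

On $E_k$, some $A_n$ with $N_k\le n<2N_k$ contains at least $j_k$ of these observations. For this $n$,
$$\|\widehat f_n\|_p\ge\frac{j_k}{n}\,\delta_k^{-1/q}=\frac{kN_k}n\ge\frac k2 .\qquad∎$$

**Proof of Corollary 3.3.** Since $\kappa_n$ is constant, C.1 makes $B_n$ empty for large $n$. For real $y_i$,
$$\Bigl(\sum y_i^2\Bigr)^{p/2}\ge n^{\min(0,\,p/2-1)}\sum|y_i|^p .$$
Hence $\Phi_n(g)\ge(M_n/n^{1-1/r})^p$. By Theorem 2.1 and Lemma 5.2, $M_n=o(n^{1-1/r})$. Apply Theorem 3.3 with $b_n=n^{1-1/r}$. ∎

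**Proof of Proposition 3.1.** (i) The function $1/\kappa_n^2$ is the Legendre Christoffel function. The classical estimate for it (Nevai (1979), Sec. 6.3) gives, uniformly on $[-1,1]$,
$$\kappa_n(z)^2\asymp\frac{m_n}{\sqrt{1-z^2}+1/m_n}.$$
Therefore $\inf\kappa_n^2\asymp m_n$, $M_n\asymp m_n$, and $\|\kappa_n^2\|_2\asymp m_n\sqrt{\log(1+m_n)}$.

Take $g=1/2$. Under weak universal consistency, $\mu(B_n)\to0$ and $\int R_ng\,d\mu\to0$, which force $m_n=o(n)$. So in both directions we may assume $m_n=o(n)$, and then $B_n$ is empty for large $n$.

Now $\alpha_n$ is an orthogonal projection, and C.2 means $m_n\to\infty$. Since $\int R_ng\,d\mu=m_n/(2n)\to0$, C.3 means $m_n\sqrt{\log(1+m_n)}=O(n)$. This is equivalent to $m_n=O(n/\sqrt{\log n})$.

(ii) Sufficiency follows from (i) and Theorem 3.3. For necessity, suppose that the estimator is weakly universally consistent and that $m_n(\log n)/n$ is unbounded. We construct a density for which complete convergence fails.

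Put $u_n=K_n(1,\cdot)/\kappa_n(1)$. Then $\|u_n\|_2=1$ and $\int u_n\widehat f_n\,d\mu=n^{-1}\sum u_n(X_i)$. From $P_l(1)=1$ and $|P_l'|\le l(l+1)/2$, we get $P_l\ge1/2$ on $[1-m_n^{-2},1]$ for $l<m_n$. Since $\kappa_n(1)^2=m_n^2/2$, it follows that $u_n\ge m_n/3$ on that interval.

Choose large $N_k\ge2N_{k-1}$ with $m_{N_k}\ge kN_k/\log N_k$. Since $m_n=o(n)$, the values $m_n$ with $N_k\le n<2N_k$ lie in $O(\log N_k)$ dyadic ranges. So there is a set $T_k$ of at least $\sqrt{N_k}$ such indices on which $m_n\ge s_k/2$, where $s_k=\max_{n\in T_k}m_n$. By monotonicity, $s_k\ge kN_k/\log N_k$. Also $s_k=o(N_k)$.

Let $I_k=[1-s_k^{-2},1]$, and let $f$ be the density proportional to $\sum_kk^{-2}s_k1_{I_k}$. The series has $L_2$ norm and integral at most $2$. Hence $f\in\mathcal D$, and $\pi_k=P_f(I_k)$ satisfies
$$\frac1{2k^2s_k}\le\pi_k\le\frac{\|f\|_2}{s_k}.$$

Put $D=36\|f\|_2$. For $n\in T_k$, let $j=\lceil Dn/s_k\rceil$. For large $k$ we have $\pi_k\le1/2$, $j\le n$, and $j\le2Dn/s_k\le4D(\log N_k)/k$. The probability that exactly $j$ of the $n$ observations lie in $I_k$ is then at least
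$$(n\pi_k/j)^j(1-\pi_k)^n\ge(4eDk^2)^{-j}\ge N_k^{-1/4}.$$

Condition on this event. The $j$ observations in $I_k$ contribute at least $js_k/(6n)\ge6\|f\|_2$ to $\int u_n\widehat f_n\,d\mu$. The contribution of the others has mean absolute value at most $\|f\|_2/(1-\pi_k)\le2\|f\|_2$. By Markov's inequality, it is at least $-4\|f\|_2$ with conditional probability at least $1/2$. In that case $\|\widehat f_n\|_2\ge2\|f\|_2$. Consequently,
$$\sum_{n\in T_k}P(\|\widehat f_n-f\|_2\ge\|f\|_2)\ge\tfrac12N_k^{1/4}\to\infty .\qquad∎$$
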